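# Limiting Normal Operator as a Limiting Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** At a stationary point, the limiting normal operator of a function may be much larger than the cone generated by its limiting subdifferential. We show that a change of scale closes this gap. For every lower semicontinuous $f:\mathbb R^m\to\mathbb R$ and all but countably many of Lebesgue's singular functions $L_p$, the limiting and the singular subdifferential of $L_p\circ f$ both equal the limiting normal operator of $f$ at every point. A Banach space admits such a rescaling for each Lipschitz quasiconvex function if and only if it is reflexive and its density is less than the continuum. We deduce calculus rules in $\mathbb R^m$ without quasiconvexity, and a subdifferential form of the quasiconvex Rockafellar theorem in separable reflexive spaces. Finally, for $m\ge2$, we construct a continuous quasiconvex function on $\mathbb R^m$ with analytic level sets, every rescaling of which is stationary everywhere and nowhere locally Lipschitz.

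**Keywords** Quasiconvex function · Normal operator · Limiting subdifferential · Singular function

**Mathematics Subject Classification** 49J52 · 26B25 · 26A30 · 46B10 · 47H05

## 1 Introduction

Normal cones to sublevel sets have served as a substitute for the subdifferential in quasiconvex analysis since [4], see also [1]. The limiting normal operator $N^l_f$ of Aussel and Pištěk [2] is a version of this tool which is local, quasimonotone and outer semicontinuous. They also defined it for an arbitrary lower semicontinuous $f:\mathbb R^m\to\mathbb R$, and proved in [2, Theorem 8] that

$$\operatorname{cone}\{\partial f(x)\}\cup\partial^\infty f(x)\subset N^l_f(x), \tag{1}$$

with equality if $0\notin\partial f(x)$. The inclusion is strict for $f(x)=x^3$ at the origin. Thus $N^l_f$ seems to carry information which subdifferentials miss.

The right-hand side of (1) does not change when $f$ is composed with an increasing homeomorphism $\theta$ of the real line. The left-hand side does, and for $x^3$ the cube root restores equality. We ask whether this is always possible: *is there one $\theta$ for which the subdifferentials of $\theta\circ f$ generate $N^l_f$ at all points?*

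The obvious attempt is to remove the stationary points. This is the idea behind the Kurdyka–Łojasiewicz inequality, which can fail even for smooth convex functions [3]. We go in the opposite direction and choose $\theta$ so irregular that $\theta\circ f$ has subgradients of all lengths near every point where it is not locally constant. For every lower semicontinuous function on $\mathbb R^m$ this gives

$$\partial(\theta\circ f)=\partial^\infty(\theta\circ f)=N^l_f .$$

No conic hull is needed, and $\theta$ is a classical singular function. The result extends to sequentially weakly lower semicontinuous functions on reflexive spaces of density less than the continuum. Both restrictions on the space are necessary. An example in $\mathbb R^m$, $m\geq2$, shows that the irregularity of $\theta\circ f$ cannot be avoided in general.

Besides (1), the closest results are the formulae of Cabot and Thibault [6] and of Caro, Correa and Hantoute [7]. They recover normals to sublevel sets as limits of multiples of subgradients at nearby points, with multipliers depending on the normal being approximated. Here a single change of scale supplies all multipliers at all points. The use of oscillation to enlarge a subdifferential is familiar from [5] and, on the real line, from [19]. De Pascale and Pegon [9] recently proved that every cyclically quasimonotone operator on a separable Banach space lies in the normal operator of a quasiconvex function. In the reflexive case, our result replaces this normal operator by a limiting subdifferential.

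Section 2 fixes the notation. The rescaling theorem is proved in Section 3 and applied to calculus and integration in Section 4. Section 5 determines the spaces in which it holds, and Section 6 contains the example.

## 2 Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space, and $\mathbb B$, $\mathbb B^*$ are the closed unit balls of $X$, $X^*$. The *density* $\operatorname{dens}X$ is the least cardinality of a dense subset of $X$, and $\mathfrak c$ is the cardinality of $\mathbb R$. All functions are finite valued. We write $x\to_f\bar x$ when $x\to\bar x$ and $f(x)\to f(\bar x)$. The symbol $\operatorname{Limsup}$ collects all weak\* limits of sequences.

For $C\subset X$, $x\in C$ and $\varepsilon\ge0$, put

$$\hat N^\varepsilon_C(x)\equiv\Big\{x^*\in X^*:\limsup_{C\ni y\to x}\frac{\langle x^*,y-x\rangle}{\|y-x\|}\le\varepsilon\Big\}.$$

The elements of $\hat N_C(x)\equiv\hat N^0_C(x)$ are the *Fréchet normals*. The *limiting normal cone* $N_C(\bar x)$ is the $\operatorname{Limsup}$ of $\hat N^\varepsilon_C(x)$ as $C\ni x\to\bar x$ and $\varepsilon\searrow0$. The *limiting* and *singular subdifferentials* are

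$$\partial g(x)\equiv\{x^*:(x^*,-1)\in N_{\operatorname{epi}g}(x,g(x))\},\qquad \partial^\infty g(x)\equiv\{x^*:(x^*,0)\in N_{\operatorname{epi}g}(x,g(x))\}.$$

The *Fréchet subdifferential* $\hat\partial g(x)$ consists of those $x^*$ for which $g(y)\ge g(x)+\langle x^*,y-x\rangle-o(\|y-x\|)$.

We use two facts, valid when $X$ is reflexive and $g$ is lower semicontinuous. First, by [14, Theorems 2.34 and 2.38],

$$\partial g(\bar x)=\operatorname*{Limsup}_{x\to_g\bar x}\hat\partial g(x),\qquad \partial^\infty g(\bar x)=\operatorname*{Limsup}_{x\to_g\bar x,\ \lambda\searrow0}\lambda\,\hat\partial g(x). \tag{2}$$

The second is the fuzzy sum rule.

**Proposition 1** [14, Theorem 2.33] *Let $X$ be reflexive, $g$ lower semicontinuous, $\psi$ convex and continuous, and let $y$ be a local minimizer of $g+\psi$. For every $\eta>0$ there are $x,x'\in y+\eta\mathbb B$ with $|g(x)-g(y)|\le\eta$ and $0\in\hat\partial g(x)+\partial\psi(x')+\eta\mathbb B^*$.*

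For a lower semicontinuous $f$, let $S_f(x)\equiv\{y:f(y)\le f(x)\}$ and $\hat N_f(x)\equiv\hat N_{S_f(x)}(x)$. The *limiting normal operator* is

$$N^l_f(\bar x)\equiv\operatorname*{Limsup}_{x\to_f\bar x}\hat N_f(x).$$

In $\mathbb R^m$ this is [2, Definition 3]. If $f$ is quasiconvex, then $\hat N_f(x)$ is the polar cone of $S_f(x)-x$. If moreover $X=\mathbb R^m$, then $N^l_f(x)$ is the polar cone of the shifted limiting sublevel set [2, Theorem 2 and Lemma 6].

## 3 Rescaling Approach to the Limiting Normal Operator

### 3.1 Singular Scales

**Definition 1** (Scale) A *scale* is an increasing homeomorphism $\theta$ of $\mathbb R$ onto itself. We call $\theta\circ f$ a *rescaling* of $f$.

A rescaling $g$ of $f$ has the same sublevel sets as $f$, and $\to_g$ coincides with $\to_f$. Hence $N^l_g=N^l_f$. Since $\hat\partial g(x)\subset\hat N_g(x)$, formula (2) gives, in reflexive spaces,

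$$\partial g(x)\cup\partial^\infty g(x)\subset N^l_f(x)\qquad\forall x\in X. \tag{3}$$

We write $dF$ for the Stieltjes measure of a nondecreasing function $F$. Let $p\in(0,1)$. Consider a dyadic interval of length $2^{-n}$, $n\geq0$, whose points have $a$ zeros and $b=n-a$ ones among the first $n$ binary digits of their fractional part. Assigning to it the mass $p^a(1-p)^b$ defines a nonatomic measure $\nu_p$ on $\mathbb R$ with full support. *Lebesgue's singular function* $L_p$ is the scale with $L_p(0)=0$ and $dL_p=\nu_p$, see [18]. It satisfies $L_p(t+1)=L_p(t)+1$, and $L_{1/2}$ is the identity.

By the strong law of large numbers, $\nu_p$ is carried by the set of reals in which the digit zero has frequency $p$. These Borel sets are pairwise disjoint, so a $\sigma$-finite measure charges only countably many of them. Therefore

$$\text{each $\sigma$-finite Borel measure on $\mathbb R$ is singular to $\nu_p$ for all but countably many $p$.} \tag{4}$$

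Singularity will be used through the following observation.

**Lemma 1** *Let $\alpha<\beta<\gamma$ and let $F,G:[\alpha,\gamma]\to\mathbb R$ be nondecreasing. Assume that $F$ is left continuous, $G$ is right continuous, one of them is continuous, and $dF\perp dG$. If $G(\alpha)<G(\beta)$ and $F(\beta)<F(\gamma)$, then there are $a\in[\alpha,\beta)$, $b\in(\beta,\gamma]$ and $\tau\in(a,b)$ such that $\Phi\equiv F-G$ satisfies*

$$\Phi(\tau)=\min_{[a,b]}\Phi<\min\{\Phi(a),\Phi(b)\}.$$

*Proof* If $\Phi$ were nondecreasing on $[\alpha,\beta]$, then $dG\le dF$ there, and singularity would force $G(\alpha)=G(\beta)$. Likewise, if $\Phi$ were nonincreasing on $[\beta,\gamma]$, then $F(\beta)=F(\gamma)$. Hence there are $\alpha\le a<a'\le\beta\le b'<b\le\gamma$ with $\Phi(a')<\Phi(a)$ and $\Phi(b')<\Phi(b)$. Being lower semicontinuous, $\Phi$ attains its minimum on $[a,b]$, and this minimum is smaller than both end values. □

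### 3.2 Rescaling Theorem

**Theorem 1** (Rescaling theorem) *Let $X$ be reflexive and let $f:X\to\mathbb R$ be sequentially weakly lower semicontinuous. There is a family $\mathcal M_f$ of at most $\operatorname{dens}X$ finite Borel measures on $\mathbb R$ such that*

$$\partial(\theta\circ f)(x)=\partial^\infty(\theta\circ f)(x)=N^l_f(x)\qquad\forall x\in X \tag{5}$$

*for every scale $\theta$ with $d\theta$ singular to each member of $\mathcal M_f$. In particular, (5) holds with $\theta=L_p$ for all $p\in(0,1)$ outside a set of cardinality at most $\operatorname{dens}X$.*

Lower semicontinuous quasiconvex functions are weakly lower semicontinuous, so the theorem applies to them. In finite dimension it takes the following form.

**Corollary 1** *For every lower semicontinuous $f:\mathbb R^m\to\mathbb R$, identity (5) holds with $\theta=L_p$ for all but countably many $p\in(0,1)$.*

The main step is to attach to a single normal a measure which records how fast the sublevel sets advance in its direction.

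**Lemma 2** *Let $X$ and $f$ be as in Theorem 1, and let $\bar x\in X$, $x^*\in\hat N_f(\bar x)$ and $\varepsilon>0$. There is a finite Borel measure $\mu$ on $\mathbb R$ with the following property. For every scale $\theta$ with $d\theta\perp\mu$ and every $\lambda>0$, there are $x\in X$ and $y^*\in\hat\partial(\theta\circ f)(x)$ such that*

$$\|x-\bar x\|<\varepsilon,\qquad|f(x)-f(\bar x)|<\varepsilon,\qquad\|\lambda^{-1}y^*-x^*\|\le3\varepsilon .$$

*Proof* After translations we may assume that $\bar x=0$ and $f(0)=0$. Define the convex continuous function $\varphi(x)\equiv2\varepsilon\|x\|-\langle x^*,x\rangle$. Since $x^*\in\hat N_f(0)$, there is $\delta\in(0,\varepsilon)$ such that, with $B\equiv\delta\mathbb B$,

$$x\in B,\ f(x)\le0\ \Longrightarrow\ \varphi(x)\ge\varepsilon\|x\|. \tag{6}$$

We claim that, for some $\rho\in(0,\varepsilon)$,

$$x\in B,\ f(x)\le\rho,\ \varphi(x)\le\rho\ \Longrightarrow\ \|x\|<\delta. \tag{7}$$

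Otherwise there are $x_k$ with $\|x_k\|=\delta$, $f(x_k)\le1/k$ and $\varphi(x_k)\le1/k$. A subsequence converges weakly to some $z\in B$ with $f(z)\le0$ and $\varphi(z)\le0$, so $z=0$ by (6). Along this subsequence $\varphi(x_k)\to2\varepsilon\delta>0$, a contradiction.

For $t\in[-\rho,\rho]$ put

$$v(t)\equiv\min\big\{\rho,\ \inf\{\varphi(x):x\in B,\ f(x)\le t\}\big\}, \tag{8}$$

where $\inf\emptyset=+\infty$. The function $v$ is finite and nonincreasing. By weak compactness of $B$, the infimum is attained whenever it is finite.

The function $v$ is also right continuous. Indeed, suppose $t_k\searrow t$ and $\lim v(t_k)<v(t)$. A weak subsequential limit $z$ of the corresponding minimizers satisfies $f(z)\le t$ and $\varphi(z)<v(t)$, which is impossible. Finally, (6) and attainment give $v(-\rho)>0=v(0)$. We set $\mu\equiv d(-v)$, a finite measure on $(-\rho,\rho]$.

Now let $d\theta\perp\mu$ and $\lambda>0$, and write $g\equiv\theta\circ f$ and $\Phi\equiv\theta+\lambda v$. Apply Lemma 1 with $F=\theta$, $G=-\lambda v$ and $(\alpha,\beta,\gamma)=(-\rho,0,\rho)$ to obtain $a<\tau<b$. From $\Phi(\tau)<\Phi(a)$ and $\theta(\tau)>\theta(a)$ we get $v(\tau)<v(a)\le\rho$. Hence there is $y\in B$ with $f(y)\le\tau$ and $\varphi(y)=v(\tau)$. The inequality $\varphi(y)<v(a)$ forces $f(y)>a$, and (7) gives $\|y\|<\delta$.

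We show that $y$ is a local minimizer of $g+\lambda\varphi$. First, $g(y)+\lambda\varphi(y)\le\Phi(\tau)$. Every $x$ close enough to $y$ satisfies

$$x\in B,\qquad f(x)>a,\qquad\lambda\varphi(x)>\lambda v(\tau)-\big(\theta(b)-\theta(\tau)\big).$$

If $f(x)\le b$, then $g(x)+\lambda\varphi(x)\ge\Phi(f(x))\ge\Phi(\tau)$. If $f(x)>b$, then $g(x)+\lambda\varphi(x)>\theta(b)+\lambda\varphi(x)>\Phi(\tau)$. This proves local minimality.

All subgradients of $\lambda\varphi$ lie in $-\lambda x^*+2\lambda\varepsilon\mathbb B^*$. For each $\eta>0$, Proposition 1 therefore gives $x$ and $y^*\in\hat\partial g(x)$ with

$$\|x-y\|\le\eta,\qquad|g(x)-g(y)|\le\eta,\qquad\|y^*-\lambda x^*\|\le2\lambda\varepsilon+\eta .$$

Since $\|y\|<\varepsilon$, $|f(y)|<\varepsilon$ and $\theta^{-1}$ is continuous, it suffices to take $\eta$ small. □

*Proof of Theorem 1* By reflexivity, $\operatorname{dens}X^*=\operatorname{dens}X$. Hence the set

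$$\{(x,f(x),x^*):x\in X,\ x^*\in\hat N_f(x)\}\subset X\times\mathbb R\times X^*$$

has a norm dense subset $D$ of cardinality at most $\operatorname{dens}X$. Let $\mathcal M_f$ consist of the measures given by Lemma 2 for the elements of $D$ and $\varepsilon=1/k$, $k\in\mathbb N$.

Let $d\theta$ be singular to all these measures, and put $g\equiv\theta\circ f$. Take $x^*\in N^l_f(\bar x)$. By density, there are $(x_k,f(x_k),x_k^*)\in D$ such that $x_k\to_f\bar x$ and $x_k^*\to x^*$ weak\*. Given any numbers $\lambda_k>0$, Lemma 2 with $\varepsilon=1/k$ provides $y_k\to_g\bar x$ and $y_k^*\in\hat\partial g(y_k)$ such that $\lambda_k^{-1}y_k^*\to x^*$ weak\*.

By (2), the choice $\lambda_k=1$ gives $x^*\in\partial g(\bar x)$, and the choice $\lambda_k=k$ gives $x^*\in\partial^\infty g(\bar x)$. Together with (3) this proves (5). The last assertion follows from (4). □

*Remark 1* No scale serves all functions: $\theta$ fails for $f(x)=\theta^{-1}(x^3)$. However, if $f$ is convex, or semialgebraic on $\mathbb R^m$, then so is the infimum in (8) as a function of $t$. In that case $\mu$ is the sum of an absolutely continuous measure and finitely many atoms. For such $f$, *every* scale with $\theta'=0$ almost everywhere satisfies (5).

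## 4 Calculus Rules and Integration

By Corollary 1, countably many lower semicontinuous functions on Euclidean spaces always have a common scale satisfying (5). Thus the subdifferential rules for operations which commute with rescaling pass to the limiting normal operator. Part (i) below was proved in [2, Theorem 6] for continuous quasiconvex functions.

**Theorem 2** (Calculus without quasiconvexity)

(i) *Let $f_i:\mathbb R^m\to\mathbb R$, $i\in I$, be finitely many lower semicontinuous functions, $g\equiv\max_if_i$ and $I(\bar x)\equiv\{i:f_i(\bar x)=g(\bar x)\}$. Assume that $f_i$ is continuous at $\bar x$ for $i\notin I(\bar x)$, and that vectors $v_i\in N^l_{f_i}(\bar x)$, $i\in I(\bar x)$, sum to zero only if they all vanish. Then*
$$N^l_g(\bar x)\subset\sum_{i\in I(\bar x)}N^l_{f_i}(\bar x).$$

(ii) *Let $f:\mathbb R^m\to\mathbb R$ be lower semicontinuous and let $H:\mathbb R^n\to\mathbb R^m$ be of class $C^1$. If $N^l_f(H(\bar x))\cap\ker\nabla H(\bar x)^\top=\{0\}$, then*
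$$N^l_{f\circ H}(\bar x)\subset\nabla H(\bar x)^\top N^l_f(H(\bar x)).$$

*Proof* Both statements are known with $\partial^\infty$ in place of $N^l$, in the assumptions as well as in the conclusions. See [14, Theorem 3.46] for (i) and [17, Theorem 10.6] for (ii). Choose $p$ such that (5) holds with $\theta=L_p$ for all the functions involved. Then apply these rules to $L_p\circ g=\max_iL_p\circ f_i$ and to $L_p\circ(f\circ H)=(L_p\circ f)\circ H$. □

An operator $T:X\rightrightarrows X^*$ is *cyclically quasimonotone* if there is no cycle $x_0,\dots,x_n=x_0$ with $x_i^*\in T(x_i)$ and $\langle x_i^*,x_{i+1}-x_i\rangle>0$ for all $i<n$. Subdifferentials of lower semicontinuous quasiconvex functions have this property [8]. We obtain the converse.

**Theorem 3** (Quasiconvex Rockafellar theorem for subdifferentials) *Let $X$ be separable and reflexive. An operator $T:X\rightrightarrows X^*$ is cyclically quasimonotone if and only if $T\subset\partial g$ for some lower semicontinuous quasiconvex $g:X\to\mathbb R$. Every maximal cyclically quasimonotone operator equals such a $\partial g$.*

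*Proof* Let $T$ be cyclically quasimonotone. By [9, Theorem 2.11], there is a lower semicontinuous quasiconvex $f:X\to[0,1]$ with $T\subset\hat N_f$. Theorem 1 gives a rescaling $g$ of $f$ with $T\subset N^l_f=\partial g$.

Conversely, let $g$ be lower semicontinuous and quasiconvex. If $x^*\in\hat N_g(x)$ and $\langle x^*,y-x\rangle>0$, then $g(y)>g(x)$. Hence $\hat N_g$ is cyclically quasimonotone. Finitely many strict inequalities of this kind are stable under norm convergence of the points and weak\* sequential convergence of the functionals. So $N^l_g$ is cyclically quasimonotone, and by (3) so is $\partial g$. The last assertion follows by maximality. □

## 5 Role of the Underlying Space

Theorem 1 guarantees a suitable $L_p$ when $X$ is reflexive and $\operatorname{dens}X<\mathfrak c$. In any other space, even equality in (1) may be out of reach of all scales.

**Theorem 4** (Characterization of admissible spaces) *For a Banach space $X$ the following are equivalent:*

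(i) *$X$ is reflexive and $\operatorname{dens}X<\mathfrak c$;*

(ii) *for every sequentially weakly lower semicontinuous $f:X\to\mathbb R$, some scale satisfies (5);*

(iii) *every Lipschitz quasiconvex $f:X\to\mathbb R$ has a rescaling $g$ such that $\operatorname{cone}\{\partial g(x)\}\cup\partial^\infty g(x)=N^l_f(x)$ for all $x\in X$.*

In particular, for the Hilbert space $\ell_2(\omega_1)$, statements (ii) and (iii) are equivalent to the negation of the continuum hypothesis. The proof rests on two counterexamples. The first adapts Ostrovskii's construction [15] of convex sets whose weak\* derived set is not weak\* closed.

**Lemma 3** *If $X$ is not reflexive, then (iii) fails for a convex Lipschitz function.*

*Proof* By James' theorem [12], there are bounded sequences $(u_k)_{k\ge0}$ in $X$ and $(z_n^*)_{n\ge0}$ in $X^*$ such that $\langle z_n^*,u_k\rangle$ equals $1$ for $n\le k$ and $0$ for $n>k$. Put $z_0\equiv u_0$ and $z_k\equiv u_k-u_{k-1}$. Then

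$$\langle z_n^*,z_k\rangle=\delta_{nk},\qquad K\equiv\sup_J\Big\|\sum_{l=1}^Jz_l\Big\|<\infty .$$

On the closed span $Z$ of the $z_k$, the functionals $z_n^*$ tend to zero pointwise. For $i,j\ge1$ define $c_{ij}\equiv z_0^*+i^{-1}z_i^*+i\,z_j^*$, and let

$$f(x)\equiv\max\Big\{\operatorname{dist}(Z,x),\ \sup_{i,j}\frac{\langle c_{ij},x\rangle}{j\,\|c_{ij}\|}\Big\}.$$

This function is convex, Lipschitz and nonnegative, and $f(0)=0$. If $f(x)=0$, then $x\in Z$ and $\langle c_{ij},x\rangle\le0$ for all $i,j$. Letting $j\to\infty$ and then $i\to\infty$ gives $\langle z_0^*,x\rangle\le0$. Thus $z_0^*\in N^l_f(0)$.

Suppose that $z_0^*\in\operatorname{cone}\{\partial g(0)\}\cup\partial^\infty g(0)$ for some rescaling $g$. Equip $X\times\mathbb R$ with the sum norm. There are $(x_k,r_k)\in\operatorname{epi}g$, numbers $\varepsilon_k\searrow0$ and $(x_k^*,\sigma_k)\in\hat N^{\varepsilon_k}_{\operatorname{epi}g}(x_k,r_k)$ such that $x_k^*\to z_0^*$ weak\*. Let $M\equiv\sup_k\|x_k^*\|<\infty$.

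Fix $n\ge1$. For $J\ge n$ put

$$w\equiv z_0-\sum_{i=1}^n i\,z_i,\qquad w_J\equiv w-\frac1n\sum_{l=1}^Jz_l\in Z .$$

Then $\|w_J\|\le R\equiv\|w\|+K/n$. For $j\le J$ we have $\langle c_{ij},w_J\rangle\le-i/n$ if $i\le n$, and $\langle c_{ij},w_J\rangle\le1-i/n$ if $i>n$. Both bounds are negative, so

$$f(x+sw_J)\le\max\{f(x),\|x+sw_J\|/J\}\qquad\forall x\in X,\ s\ge0 .$$

For fixed $k$ and $s>0$, it follows that $(x_k+sw_J,\,r_k+\eta_J)\in\operatorname{epi}g$ for suitable $\eta_J\ge0$ tending to zero. We take $s$ small, test the $\varepsilon_k$-normal $(x_k^*,\sigma_k)$ against these points, and let $J\to\infty$. This yields $\limsup_J\langle x_k^*,w_J\rangle\le(\varepsilon_k+1/k)R$, whence

$$\langle x_k^*,w\rangle\le MK/n+(\varepsilon_k+1/k)R .$$

Letting $k\to\infty$, we obtain $1=\langle z_0^*,w\rangle\le MK/n$. This is false for large $n$. □

**Lemma 4** *If $X$ is reflexive and $\operatorname{dens}X\ge\mathfrak c$, then (iii) fails.*

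*Proof* Every reflexive space has a Markushevich basis, that is, a biorthogonal system whose vectors span a dense subspace and whose functionals separate points, see [10]. There are exactly $\mathfrak c$ scales. Hence $X$ has a biorthogonal system $(e_\theta,e_\theta^*)$ indexed by the set of all scales, and we may assume that $\|e_\theta^*\|=1$.

Let $\psi_\theta$ be the inverse of $t\mapsto t+\theta(t)-\theta(0)$, so that $\psi_\theta(0)=0$. The functions $\psi_\theta$ and $\theta\circ\psi_\theta$ are increasing, and their sum is the identity plus a constant. Thus both are $1$-Lipschitz. Define

$$\chi(s)\equiv\max\{-1,\min\{1,(s-1)^3\}\},\qquad q_\theta(s)\equiv\psi_\theta(\chi(s))-\max\{0,\tfrac12-s\},$$

and $f(x)\equiv\sup_\theta q_\theta(\langle e_\theta^*,x\rangle)$. Each $q_\theta$ is nondecreasing, $4$-Lipschitz and at most $1$. Therefore $f$ is finite, Lipschitz and quasiconvex.

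Fix a scale $\theta$ and let $\|x-e_\theta\|<1/4$. In the supremum, the term with index $\theta$ is at least $-1/64$, while all other terms are at most $-1/4$. Hence

$$f(x)=\psi_\theta\big(\langle e_\theta^*,x-e_\theta\rangle^3\big),$$

and so $e_\theta^*\in N^l_f(e_\theta)$. On the other hand, $g\equiv\theta\circ f$ is $3r^2$-Lipschitz on $e_\theta+r\mathbb B$ for each $r<1/4$. Consequently $\partial g(e_\theta)=\partial^\infty g(e_\theta)=\{0\}$. □

*Proof of Theorem 4* Theorem 1 shows that (i) implies (ii). Continuous quasiconvex functions are weakly lower semicontinuous, so (ii) implies (iii). Lemmas 3 and 4 show that (iii) implies (i). □

## 6 A Limiting Normal Operator without Regular Potentials

A rescaling which satisfies (5) is stationary at every point. One might hope that a more careful choice would produce a Lipschitz function, or one to which the equality case of (1) applies. The next theorem rules this out, even among functions which are not rescalings of $f$.

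**Theorem 5** (Irregularity is unavoidable) *Let $m\ge2$. There is a continuous quasiconvex $f:\mathbb R^m\to\mathbb R$, without local minimizers and with real analytic level hypersurfaces, having the following property. Let $g:\mathbb R^m\to\mathbb R$ be lower semicontinuous with $\partial g(x)\subset N^l_f(x)$ for all $x$. Then $g$ is a nondecreasing function of $f$, and at each point $x$ either $g$ is locally constant or*

$$\partial g(x)=\partial^\infty g(x)=N^l_f(x).$$

*In particular, every scale satisfies (5) for this $f$, and every rescaling of $f$ is stationary everywhere and Lipschitz on no nonempty open set.*

The level sets of $f$ form a convex version of Katok's foliation, described in [13]. We need an estimate on the dependence of $L_p$ on $p$. At $p=1/2$ it reduces to the modulus of continuity of the Takagi function, compare [11]. Put $\omega(0)\equiv0$ and $\omega(r)\equiv r(1+\max\{0,\log(1/r)\})$. The function $\omega$ is nondecreasing and satisfies $\omega(r)\geq r$, $\omega(Cr)\le C\omega(r)$ for $C\ge1$, and $\int_0^1dr/\omega(r)=\infty$.

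**Lemma 5** *For every $t$, the function $p\mapsto L_p(t)$ is real analytic on $(0,1)$. There is a constant $C$ such that, for all $p\in[\frac13,\frac23]$ and $s,t\in\mathbb R$,*

$$|\partial_pL_p(t)|+|\partial_p^2L_p(t)|\le C,\qquad|\partial_pL_p(t)-\partial_pL_p(s)|\le C\,\omega(|L_p(t)-L_p(s)|).$$

*Proof* Let $0<t-s\le1$. Up to a countable set, $(s,t)$ is the disjoint union of its maximal dyadic subintervals $I$. At most two of them have length $2^{-n}$, for each $n\ge0$. Thus

$$\ell(p)\equiv L_p(t)-L_p(s)=\sum_I\nu_p(I),$$

where $\nu_p(I)=p^a(1-p)^b$ and $a+b=n$ if $I$ has length $2^{-n}$.

For complex $p$ with $\max\{|p|,|1-p|\}\le q<1$, the series converges uniformly and is bounded by $2/(1-q)$. Taking $s=0$ and using $L_p(t+1)=L_p(t)+1$, we obtain analyticity and, by Cauchy's estimates, the first bound.

For $p\in[\frac13,\frac23]$ we have $|\partial_p\nu_p(I)|\le3n\,\nu_p(I)$ and $\nu_p(I)\le(2/3)^n$. Let $n_0\ge0$ be the least integer with $(2/3)^{n_0}\le\ell(p)$. Then

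$$|\ell'(p)|\le3n_0\,\ell(p)+6\sum_{n>n_0}n(2/3)^n\le(15n_0+36)\,\ell(p)\le C\,\omega(\ell(p)).$$

If $t-s>1$, then $L_p(t)-L_p(s)>1$, and the second bound follows from the first. □

*Proof of Theorem 5* Write $x=(u,r)\in\mathbb R^{m-1}\times\mathbb R$, and put

$$\pi(u)\equiv\tfrac12+\tfrac16\sin u_1,\qquad h(t,u)\equiv L_{\pi(u)}(t)-c\|u\|^2 .$$

By Lemma 5, $h$ is continuous, and we may fix $c$ so large that $h(t,\cdot)$ is concave for all $t$. Each $h(\cdot,u)$ is a scale. Define $f(u,r)$ as the unique $t$ with $h(t,u)=r$.

The sets $\{f\le t\}$ and $\{f\ge t\}$ are the hypograph and the epigraph of $h(t,\cdot)$. Hence $f$ is continuous and quasiconvex, and its level sets are analytic graphs. It increases strictly with $r$, so it has no local minimizer. Moreover,

$$\hat N_f(x)=\mathbb R_+\mathbf n(x),\qquad\text{where}\quad\mathbf n(x)\equiv(-\xi(x),1),\quad\xi(x)\equiv\nabla_uh(f(x),u).$$

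Let $x=(u,r)$ and $x'=(u',r')$ range over a bounded set, and put $t=f(x)$, $t'=f(x')$. Then

$$|L_{\pi(u)}(t)-L_{\pi(u)}(t')|\le|r-r'|+|h(t',u')-h(t',u)|\le C\|x-x'\| .$$

Comparing both $\xi(x)$ and $\xi(x')$ with $\nabla_uh(t',u)$ and using Lemma 5, we obtain

$$\|\xi(x)-\xi(x')\|\le C\,\omega(\|x-x'\|), \tag{9}$$

where $C$ depends on the bounded set. In particular, $\mathbf n$ is continuous and $N^l_f(x)=\mathbb R_+\mathbf n(x)$.

Now let $g$ be as in the statement. We first show that $g$ is a nondecreasing function of $f$, by the flow invariance argument of Bony and Redheffer [16]. By (2) and the continuity of $\mathbf n$, we also have $\partial^\infty g(x)\subset\mathbb R_+\mathbf n(x)$. A Fréchet normal to $\operatorname{epi}g$ at $(y,\beta)$ is a Fréchet normal at $(y,g(y))$ as well. Its $\mathbb R^m$-component therefore belongs to $\mathbb R_+\mathbf n(y)$.

Let $V$ be one of the vector fields

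$$V(x)=(w,\langle\xi(x),w\rangle-\sigma),\qquad w\in\mathbb R^{m-1},\ \sigma\ge0 .$$

Then $\langle\mathbf n,V\rangle\le0$. For an integral curve $\gamma:[0,1]\to\mathbb R^m$ of $V$, let $\Delta(s)$ be the Euclidean distance from $(\gamma(s),g(\gamma(0)))$ to the closed set $\operatorname{epi}g$. The function $\Delta$ is Lipschitz and $\Delta(0)=0$.

Suppose that $\Delta$ is positive and differentiable at $s\in(0,1)$, and let $(y,\beta)$ be a corresponding nearest point. By the above, $\gamma(s)-y\in\mathbb R_+\mathbf n(y)$. Together with (9) this gives

$$\Delta(s)\Delta'(s)=\langle\gamma(s)-y,V(\gamma(s))\rangle\le\langle\gamma(s)-y,V(\gamma(s))-V(y)\rangle\le C\,\Delta(s)\,\omega(\Delta(s)).$$

Since $\int_0^1dr/\omega(r)=\infty$, it follows that $\Delta$ vanishes identically. Thus $g(\gamma(1))\le g(\gamma(0))$.

For $\sigma=0$, the integral curves $s\mapsto(u+sw,h(t,u+sw))$ join any two points of $\{f=t\}$. For $w=0$, the integral curves run vertically downwards. Hence $g=\vartheta\circ f$, where $\vartheta(t)\equiv g(0,h(t,0))$ is nondecreasing and lower semicontinuous, and so left continuous.

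Next, suppose that $g$ is not constant near $\bar x=(\bar u,\bar r)$. Then $\vartheta$ is not constant near $\bar t\equiv f(\bar x)$. Fix $\lambda>0$ and $\eta>0$. The function $\pi$ takes uncountably many values on every ball. By (4), there is $u$ with $\|u-\bar u\|<\eta$ and $\nu_{\pi(u)}\perp d\vartheta$.

Apply Lemma 1 with $F=\vartheta$, $G=\lambda h(\cdot,u)$ and the three points $\bar t-2\eta<\bar t-\eta<\bar t+\eta$. We obtain $a<\bar t-\eta$, $b\le\bar t+\eta$ and a minimizer $\tau\in(a,b)$ of $\vartheta-\lambda h(\cdot,u)$ on $[a,b]$. Put $y\equiv(u,h(\tau,u))$. For $x=(u',r')$ near $y$ and $t=f(x)$, minimality of $\tau$ and concavity of $h(t,\cdot)$ yield

$$\begin{aligned}g(x)-g(y)&\ge\lambda\big(h(t,u)-h(\tau,u)\big)\\&\ge\lambda\big(r'-h(\tau,u)-\langle\nabla_uh(t,u),u'-u\rangle\big)\\&=\lambda\langle\mathbf n(y),x-y\rangle+o(\|x-y\|).\end{aligned}$$

The last step uses that $t\to\tau$ as $x\to y$. Thus $\lambda\mathbf n(y)\in\hat\partial g(y)$.

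Either $\tau\le\bar t$, or $\bar t\in[a,b]$. In both cases

$$g(y)\le g(\bar x)+\lambda|h(\tau,u)-h(\bar t,u)| .$$

As $\eta\searrow0$ we have $y\to\bar x$, so this inequality and lower semicontinuity give $y\to_g\bar x$. Hence $\lambda\mathbf n(\bar x)\in\partial g(\bar x)$ for every $\lambda>0$. Since $N_{\operatorname{epi}g}(\bar x,g(\bar x))$ is a closed cone, both $\partial g(\bar x)$ and $\partial^\infty g(\bar x)$ contain $\mathbb R_+\mathbf n(\bar x)$. The opposite inclusions are already known.

Finally, a rescaling of $f$ is nowhere locally constant, and it satisfies the assumption on $g$ by (3). Its limiting subdifferential is therefore a closed half-line issuing from the origin at every point. This gives stationarity everywhere and excludes Lipschitz continuity near any point. □
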